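\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{main}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem*{assumption}{Assumption}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\avg}{avg}
\newcommand{\RCD}{\mathrm{RCD}}
\newcommand{\ip}[2]{\langle\nabla #1,\nabla #2\rangle}
\title[A critical dimension for graph approximations]{\textbf{A critical dimension for graph approximations to the Laplacian spectra}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $\rho$-Laplacians and degree-normalized Laplacians of volume-weighted proximity graphs on compact $\RCD(K,N)$ spaces, possibly collapsed. If $N<25$, or if the essential dimension is at most $9$, we prove that their eigenvalues are uniformly comparable to the Laplacian eigenvalues up to order $\rho^{-2}$, and converge to the discrete spectrum of a weighted Laplacian. The uniform comparison fails for closed manifolds of nonnegative Ricci curvature in every dimension $N\geqslant25$. In every essential dimension $n\geqslant10$ there is a Ricci limit space on which all the approximating eigenvalues tend to zero.
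\end{abstract}

\maketitle

\section{Introduction}

Spectral methods in data analysis replace an unknown space by a proximity graph on a finite sample, and read its geometry from the random walk on the graph. Small eigenvalues, for instance, are interpreted as clusters. This is justified when the graph spectrum approximates the spectrum of a differential operator, and one would like to know which geometric assumptions guarantee it.

For closed manifolds, spectral convergence was proved by Burago, Ivanov and Kurylev \cite{BIK} for arbitrary weighted nets; see \cite{TGHS} for random samples and \cite{LM} for the underlying continuous random walk. Lu \cite{Lu} treated manifolds with boundary and certain spaces glued out of manifolds of equal dimension. Bungert and Slep\v{c}ev \cite{BuS} treated two intersecting manifolds of different dimensions, and Inagaki \cite{In} treated non-collapsed Ricci limit spaces. On general metric-measure spaces the continuous analogue of the graph Laplacian is the $\rho$-Laplacian of \cite{BIK2}. For fixed $\rho$, its lower spectrum is stable under perturbations of a length space satisfying a Bishop-Gromov inequality. Lu \cite{Lu} asked for conditions on a metric-measure space which ensure that these operators converge as $\rho\to0$.

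The natural candidate is a lower bound on the Ricci curvature, with collapsing allowed. The difficulty is that the stationary measure of the walk is not the reference measure $\mu$ but $\mu(B(x,\rho))\,d\mu(x)$. Without a lower volume bound the factor $\mu(B(x,\rho))$ varies by arbitrarily large ratios, and it could trap the walk. (This does not occur for the symmetrized operators of \cite{DT,Di}, which are reversible with respect to $\mu$.) In this paper we show that the answer depends on the dimension, and we find the thresholds.

\begin{defn}
Let $1<N<\infty$. We write $X\in\mathcal R(K,N,D)$ if $(X,d,\mu)$ is a compact $\RCD(K,N)$ space, $\mu$ has full support, and $0<\diam X\leqslant D$.
\end{defn}

This class contains the closed connected $N$-manifolds with $\mathrm{Ric}\geqslant K$ and diameter at most $D$, and their measured Gromov-Hausdorff limits other than a point. Each $X$ has an \emph{essential dimension} $n\leqslant N$, an integer for which
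\begin{equation}\label{theta}
\theta(x)=\lim_{r\to0}\frac{\mu(B(x,r))}{\omega_nr^n}\in(0,\infty)
\end{equation}
exists almost everywhere \cite{MN,AHT,BS}. Here $\omega_n$ is the volume of the Euclidean unit ball. We denote the eigenvalues of the Laplacian $-\Delta$ of $X$ by $0=\lambda_0(X)<\lambda_1(X)\leqslant\cdots$.

The $\rho$-Laplacian is
$$\Delta_\rho u(x)=\frac1{\rho^2\mu(B(x,\rho))}\int_{B(x,\rho)}\big(u(z)-u(x)\big)\,d\mu(z).$$
It is self-adjoint for the stationary measure, and $\lambda_k(X,\rho)$, $k\geqslant0$, denote the min-max values of $-\Delta_\rho$. For its discrete version take any finite $\varepsilon$-net $\{x_i\}$ and any Borel partition of $X$ into sets $V_i\subset B(x_i,\varepsilon)$ with $\mu_i=\mu(V_i)>0$. On the resulting graph $\Gamma=\Gamma_{\varepsilon,\rho}$ put
$$\Delta_\Gamma u(x_i)=\frac{\sum_{j:\,d(x_i,x_j)<\rho}\mu_j\big(u(x_j)-u(x_i)\big)}{\rho^2\sum_{j:\,d(x_i,x_j)<\rho}\mu_j}.$$
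The eigenvalues of $-\Delta_\Gamma$ are denoted by $\lambda_k(\Gamma)$, with $k$ less than the number of vertices.

\begin{assumption}
Either $N<25$, or the essential dimension satisfies $n\leqslant9$.
\end{assumption}

\begin{main}\label{T1}
Let $X\in\mathcal R(K,N,D)$ satisfy the Assumption. There is $C=C(K,N,D)$ such that for all $0<\rho\leqslant\diam X$ and $k\geqslant1$,
$$C^{-1}\min\{\lambda_k(X),\rho^{-2}\}\leqslant\lambda_k(X,\rho)\leqslant C\min\{\lambda_k(X),\rho^{-2}\}.$$
The same holds for $\lambda_k(\Gamma_{\varepsilon,\rho})$ whenever $\varepsilon\leqslant\rho/10$.
\end{main}

\begin{main}\label{T2}
Let $X\in\mathcal R(K,N,D)$ satisfy the Assumption. Then the measure $\theta\mu$ is finite, and the form
$$E(u)=\frac1{2(n+2)}\int_X|\nabla u|^2\,\theta\,d\mu$$
on Lipschitz functions is closable in $L^2(\theta\mu)$. Its closure has discrete spectrum $\lambda_k(E)$. For every $k$,
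$$\lambda_k(X,\rho)\to\lambda_k(E)\ \text{ as }\rho\to0,\qquad \lambda_k(\Gamma_{\varepsilon,\rho})\to\lambda_k(E)\ \text{ as }\rho+\varepsilon/\rho\to0.$$
The eigenfunctions converge in the sense of Remark \ref{eig}.
\end{main}

\begin{remark}\label{eig}
\textnormal{Regard a function on the vertices as a function on $X$ which is constant on each $V_i$. Let $v$ be the degree, that is, $\mu(B(x,\rho))$ or $\sum_{j:\,d(x_i,x_j)<\rho}\mu_j$. If $u$ is a $k$-th eigenfunction with $\int u^2v\,d\mu=1$, then the functions $\sqrt v\,u$ are precompact in $L^2(\mu)$ along any sequence with $\rho+\varepsilon/\rho\to0$. Every limit is $\sqrt\theta$ times an eigenfunction of $E$ with eigenvalue $\lambda_k(E)$.}
\end{remark}

\begin{main}\label{T3}
$(1)$ For every integer $N\geqslant25$ there are closed $N$-manifolds $M_j$ with $\mathrm{Ric}\geqslant0$ and diameter in $[\pi,4]$, and radii $\rho_j\to0$, such that $\lambda_1(M_j,\rho_j)\to0$.\\
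$(2)$ For every $n\geqslant10$ there is a compact space $X$ of essential dimension $n$ such that $\lambda_k(X,\rho)\to0$ as $\rho\to0$ for every $k$. It is a limit of closed manifolds with $\mathrm{Ric}\geqslant0$ of a fixed large dimension.
\end{main}

In (1) the eigenvalues $\lambda_1(M_j)$ are bounded away from zero. Thus Theorem \ref{T1} holds for closed $N$-manifolds exactly when $N\leqslant24$. By (2), Theorem \ref{T2} holds for all spaces of essential dimension $n$, with $N$ unrestricted, exactly when $n\leqslant9$. We do not determine the smallest $N$ for which Theorem \ref{T2} can fail, and we obtain no rate of convergence.

\subsection*{Ideas of the proof}

The thresholds can be seen in a model computation. On a smooth $n$-manifold with measure $\theta\,d\mathrm{vol}$ and $K=0$, let $r$ be a distance function, $m=-\Delta r$ and $\Psi=-\partial_r\log\theta$. The Riccati inequality reads $\partial_rm\geqslant\frac{(m-\Psi)^2}{n-1}+\frac{\Psi^2}{N-n}$. Where $m>0$ it gives
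$$-\mathrm{div}_\mu\Big(\frac{\theta\nabla r}m\Big)\geqslant\frac\theta{m^2}\Big(m^2+m\Psi+\frac{(m-\Psi)^2}{n-1}+\frac{\Psi^2}{N-n}\Big).$$
If this quadratic form is positive definite, then $\theta\mu$ cannot accumulate at the ends of geodesics. That happens exactly when $(n-9)(N-n-4)<36$.

We have to carry this out for $\mu(B(x,\rho))$ in place of $\theta$, uniformly in $\rho$ and with no loss in the constants. There are three ingredients.\\
$(1)$ Smoothing a distance function by a resolvent gives a Riccati inequality at a positive scale. It first yields a rough bound for the volumes of balls along geodesics, in the spirit of Colding and Naber \cite{CN} and Deng \cite{De}.\\
$(2)$ A commutator formula of the kind used by Ambrosio and Trevisan \cite{AT} differentiates the heat kernel on the diagonal. Related identities appear in \cite{BGHZ}. Its coefficients are sharp at scales where the space is almost Euclidean of some dimension, and most scales are of this type.\\
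$(3)$ Averaging the logarithm of the volume over many consecutive scales changes it by a bounded amount and makes the other scales negligible. A stopping time argument then shows that $\mu(B(x,\rho))$ is a Muckenhoupt $A_\infty$ weight, uniformly in $\rho$.

Section 2 contains the facts on $\RCD$ spaces and ingredient (2). Section 3 proves the $A_\infty$ estimate. Theorem \ref{T1} is proved in Section 4, and Theorems \ref{T2} and \ref{T3} in Section 5.

\section{Spaces with a lower Ricci curvature bound}

We rescale so that $\diam X=1$, and choose $K_0\geqslant0$ such that $(X,d/r,\mu)$ is $\RCD(-K_0,N)$ for all $r\leqslant2$. We replace $N$ by $(N+25)/2$ if $N<25$, and by $N+1$ otherwise. Then $N>n$ and the Assumption is preserved. The constants in $C$, $\lesssim$ and $\asymp$ depend only on $K_0,N$ unless stated otherwise. Integrals and averages $g_A=\avg_Ag$ refer to $\mu$ if no measure is indicated. We use the following facts.

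(a) $X$ is geodesic, $\mu$ is doubling, and the Poincar\'e inequality holds. The slope $\lip g$ of a Lipschitz function equals $|\nabla g|$ a.e. \cite{Ch}. The distance function $d_o$ from a point $o$ satisfies $\Delta d_o\leqslant C(1+d_o^{-1})\mu$ off $o$. For a.e. $x$ the geodesic $[o,x]$ is unique and meets a given null set in a set of zero length, and a given Lipschitz function $g$ has derivative $\ip g{d_o}$ a.e. along it \cite{G1,CM}. For $g\geqslant0$ and a ball $B$ of radius $r$ one has the segment inequality $\iint_{B\times B}\int_{[o,x]}g\lesssim r\mu(B)\int_{3B}g$ \cite{vR}.

(b) The heat semigroup satisfies $|\nabla P_sg|^2\leqslant e^{2K_0s}P_s|\nabla g|^2$ \cite{AGS}. For its kernel, with $d=d(x,z)$, one has by \cite{JLZ}
$$e^{-d^2/3s}\lesssim\mu(B(x,\sqrt s))\,p_s(x,z)\lesssim e^{-d^2/5s},\qquad\Big(1+\frac d{\sqrt s}\Big)|\nabla_zp_s(x,z)|\lesssim\frac{p_{2s}(x,z)}{\sqrt s}.$$
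These hold for all $s>0$ since the diameter is bounded.

(c) Call $u$ a test function if it is Lipschitz and $\Delta u\in L^\infty\cap W^{1,2}$. Such functions form an algebra and have Hessians in $L^2$ \cite{G2}. By \cite{Han}, in the sense of measures,
$$\tfrac12\Delta|\nabla u|^2\geqslant|\Hess u|^2+\frac{(\Delta u-\tr\Hess u)^2}{N-n}+\ip u{\Delta u}-K_0|\nabla u|^2.$$

(d) At a.e. point of an $\RCD(K,N)$ space the tangent is unique and Euclidean, and the tangent module has dimension $n$. For every $\tau>0$, almost all of $X$ is a countable disjoint union of compact sets which are $(1+\tau)$-bi-Lipschitz to subsets of $\mathbb R^n$, and on which $\mu=\theta\mathcal H^n$ \cite{MN,AHT,BS}.

(e) Normalized pointed $\RCD(-K_0,N)$ spaces form a compact class \cite{GMS}. Along a convergent sequence, heat kernels with convergent poles converge locally uniformly and strongly in $W^{1,2}$. The scalar products of their gradients converge strongly in $L^1$ \cite{AH,AHT,AHPT}.

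(f) There are $\alpha\in(0,1)$ and nested partitions of $X$, up to null sets, into cubes. A cube of generation $i\geqslant0$ lies in a ball of radius $\alpha^i$ and contains a ball of radius $\alpha^i/C$ \cite{Chr}.

\smallskip
For $t>0$ put
$$\ell=\ell_t=-\log p_t(x,x),\qquad R=R_t=(1-t\Delta)^{-1},\qquad S=\int_0^t\frac{P_s}{\sqrt{st}}\,ds.$$
We use the same letters for operators and their symmetric kernels. By (b),
\begin{equation}\label{ell}
\ell=\log\mu(B(\cdot,\sqrt t))+O(1),\qquad|\nabla\ell|\lesssim t^{-1/2}.
\end{equation}
Since $R=\int_0^\infty e^{-s}P_{st}\,ds$, we also have
\begin{equation}\label{kern}
P_sR\leqslant e^{s/t}R,\qquad SR=RS\lesssim R,\qquad P_{\tau t}\leqslant C(\tau)R\quad(0<\tau\leqslant2).
\end{equation}
For each $x$ define a symmetric tensor field and a vector field by
$$T_x=\frac2{p_t(x,x)}\int_0^t\nabla p_s\otimes\nabla p_{t-s}\,ds,\qquad V_x=\frac1{2\sqrt t\,p_t(x,x)}\int_0^t\nabla(p_sp_{t-s})\,ds,$$
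where $p_s=p_s(x,\cdot)$. By symmetry it suffices to estimate the integrals over $s\leqslant t/2$, and (b) gives
\begin{equation}\label{TV}
\big(1+d(x,z)/\sqrt t\,\big)\big(|T_x|+|V_x|\big)(z)\lesssim S(x,z).
\end{equation}

\begin{lemma}\label{comm}
For every test function $u$ and a.e. $x$,
$$\ip\ell u(x)=\Delta u(x)-\int\big(T_x:\Hess u+\sqrt t\,\langle V_x,\nabla\Delta u\rangle\big).$$
\end{lemma}

\begin{proof}
The operator $\mathcal Ag=\ip ug+\frac12g\Delta u$ is skew-symmetric. By the definition of the Hessian, for test functions $g,g'$,
$$-\int(\mathcal Ag\,\Delta g'+\mathcal Ag'\,\Delta g)=\int\Big(2\Hess u(\nabla g,\nabla g')+\tfrac12\ip{\Delta u}{(gg')}\Big).$$
For $g=p_s(x,\cdot)$ and $g'=p_{t-s}(x,\cdot)$ the left side is $-\frac d{ds}\int g\,\mathcal Ag'$. The last integral vanishes at $s=t/2$. As $s\to0$ it tends, in $L^1$ as a function of $x$, to $\frac12(\ip uq+q\Delta u)$, where $q(x)=p_t(x,x)$. This follows from the eigenfunction expansion of $p_{t-s}$, which converges in the Lipschitz norm. Integrate over $0<s<t/2$ and divide by $q/2$.
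\end{proof}

Put $G=\int T_x\,d\mu(x)$ and $V=\int V_x\,d\mu(x)$. Define
$$\osc g(x)=\int R(x,z)\min\{1,|g(x)-g(z)|\}\,d\mu(z),$$
$$e_t=\osc\ell+|V|+\big||G|^2-\tr G\big|.$$
The functions $|G|$ and $e_t$ are bounded by (\ref{TV}), and are invariant under parabolic rescaling. Since $(\tr G)^2\leqslant n|G|^2$, we have
\begin{equation}\label{trG}
\tr G\leqslant n+e_t.
\end{equation}

\begin{lemma}\label{scales}
For every $\delta>0$ there is $J_0=J_0(\delta,K_0,N)$ with the following property. If $B$ is a ball of radius $r\leqslant2$, $J\geqslant J_0$ and $0<Jt_1\leqslant r^2/4$, then
$$\int_{t_1}^{Jt_1}\avg_{4B}e_t\,\frac{dt}t\leqslant\delta\log J.$$
\end{lemma}

\begin{proof}
Fix a metric for pointed measured Gromov-Hausdorff convergence, bounded by $1$. Let $\xi(x,s)$ be the distance from the normalized space $(X,d/s,\mu,x)$ to the set of Euclidean spaces of dimension at most $N$.

On $\mathbb R^k$ the function $\ell$ is constant, $V=0$ and $G=\mathrm{Id}$, so $e_t=0$. In general, $|V|^2$ and $(|G|^2-\tr G)^2$ are multiple integrals of products of heat kernels, scalar products of their gradients, and factors $e^\ell$. By (e), with domination provided by (b), their local integrals converge along any sequence of spaces tending to $\mathbb R^k$. Also $\osc\ell\to0$ locally uniformly. Hence for every $\tau>0$,
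$$\avg_{B(x,\sqrt t)}e_t\leqslant\tau+C(\tau)\,\xi(x,\sqrt t).$$
By Fubini's theorem and doubling, it suffices to prove the corresponding estimate for $\xi$ on cubes.

We claim that for every $\tau>0$ there is $j_0$ such that every cube $Q$, of generation $i$ say, admits $j\in[1,j_0]$ with
\begin{equation}\label{greedy}
\int_{\alpha^{i+j}}^{\alpha^i}\avg_Q\xi(\cdot,s)\,\frac{ds}s\leqslant\tau j.
\end{equation}
By doubling it is enough to prove this for the enclosing ball. If it failed, we could rescale these balls to radius $1$ and pass to a limit by (e). In the limit space $\int_{\alpha^j}^1\avg_B\xi(\cdot,s)\,ds/s\geqslant\tau j$ for all $j$. This is impossible, since $\xi(\cdot,s)\to0$ a.e. by (d).

Now apply (\ref{greedy}) to $Q$, then to each of its subcubes of generation $i+j$, and so on. By induction, the integral over $l$ consecutive generations is at most $\tau l+Cj_0$. Summing over the cubes of size about $\sqrt{Jt_1}$ near $4B$ proves the lemma.
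\end{proof}

\section{Volumes of small balls}

The goal of this section is the following estimate.

\begin{prop}\label{Ainf}
Under the Assumption there is $\beta_1=\beta_1(N)>1$ such that for all $\rho\leqslant1$ and all balls $B$, the function $v=\mu(B(\cdot,\rho))$ satisfies
$$\avg_B|\log v-(\log v)_B|^2\lesssim1,\qquad(\avg_Bv^{\beta_1})^{1/\beta_1}\lesssim\exp\,(\log v)_B.$$
\end{prop}

Fix a ball $B$ of radius at most $2$, and rescale so that it has radius $1$ and $\mu(B)=1$. Write $B_r=rB$. Let $c_0=c_0(K_0,N)<\mu(B_{1/2})/2$ be a small constant, to be specified in Lemma \ref{PI}. The space is geodesic and doubling, with diameter at least $1/2$. So we can fix $\delta_0=\delta_0(K_0,N)<1/10$ such that $\mu(B(x,4\delta_0))\leqslant c_0$ for all $x\in B$.

Let $\chi$ be smooth and constant near $0$, with $0\leqslant\chi'\leqslant1$ and $\chi(r)=r$ for $r\geqslant\delta_0$. For $o\in B$ put $f=\chi(d_o)$. By (a), $\Delta f\leqslant(C_0-1)\mu$ for some $C_0$. Let $t\leqslant2t_0$, where $t_0=t_0(K_0,N)$ is small, and define
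$$h=Rf,\qquad y=y_o=C_0-\Delta h=C_0+\frac{f-h}t,\qquad Y=t|\nabla y|^2=\frac{|\nabla f-\nabla h|^2}t,$$
$$H=\Hess h,\qquad\gamma=|H|^2+\frac{(\Delta h-\tr H)^2}{N-n},\qquad U=\frac{1-|\nabla h|^2}{2t}+C_1,$$
where $C_1=4K_0+1$. By (b), for Lipschitz $g$,
\begin{equation}\label{BE}
|\nabla Rg|^2\leqslant(1-2K_0t)^{-1}R|\nabla g|^2.
\end{equation}
In particular $h$ is a test function and $|\nabla h|\leqslant2$. Note also that $|\Delta h|\lesssim\sqrt\gamma$.

Since $y=R(C_0\mu-\Delta f)$ and $f$ is $1$-Lipschitz,
\begin{equation}\label{y}
1\leqslant y\lesssim t^{-1/2},\qquad(1-t\Delta)y\geqslant0,\qquad P_sy\leqslant e^{s/t}y,\qquad\int_{B_6}y\lesssim1.
\end{equation}
The last bound follows by integrating $\Delta h$ against a Lipschitz cut-off. Next, $2t\ip h{\Delta h}=|\nabla h|^2-|\nabla f|^2+tY$, so (c) gives $(1-t\Delta)U\geqslant1+\gamma+Y/2$. Therefore
\begin{equation}\label{U}
U\geqslant1+R(\gamma+Y/2),\qquad P_sU\leqslant e^{s/t}U.
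\end{equation}
On $\{d_o>\delta_0\}$ we have $|\nabla f|=1$, and a direct computation yields
\begin{equation}\label{Ric}
\ip fy=U+Y/2-C_1,\qquad\ip hy=U-Y/2-C_1.
\end{equation}
Together, (\ref{U}) and (\ref{Ric}) are the Riccati inequality at scale $\sqrt t$.

\subsection*{Estimates in all dimensions}

\begin{lemma}\label{rough}
Let $t\leqslant t_0$.\\
$(1)$ For a.e. $(o,x)\in B\times B$ and all $z\in[o,x]$ with $d_o(z)\geqslant\delta_0$, we have $|\ell(z)-\ell(x)|^2\lesssim y_o(x)$.\\
$(2)$ $\int_B|\ell-\ell_B|^2\lesssim1$.\\
$(3)$ For $0<\tau\leqslant1$ and a.e. $x\in B$,
$$|\ell(x)-\ell_B|^{2\tau}\lesssim\int_{B_{1/2}\setminus B(x,4\delta_0)}y_o(x)^\tau\,d\mu(o).$$
\end{lemma}

\begin{proof}
By (\ref{ell}), replacing $\nabla f$ by $\nabla h$ in a scalar product with $\nabla\ell$ or $\nabla R\ell$ changes it by $O(\sqrt Y)$. So Lemma \ref{comm}, (\ref{kern}), (\ref{TV}) and (\ref{U}) give
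$$R|\ip f\ell|\lesssim R(\sqrt\gamma+\sqrt Y)\lesssim\sqrt U.$$
By (\ref{BE}), the pointwise bilinear form $(1-2K_0t)^{-1}R\ip g{g'}-\ip{Rg}{Rg'}$ is nonnegative. Its value is $O(tU)$ at $(f,f)$ and $O(1/t)$ at $(\ell,\ell)$. By the Cauchy-Schwarz inequality it is $O(\sqrt U)$ at $(f,\ell)$. Thus $|\ip h{R\ell}|\lesssim\sqrt U$, and by (\ref{Ric}),
$$|\ip f{R\ell}|^2\lesssim U+Y\lesssim\ip fy+C_1\quad\text{on }\{d_o>\delta_0\}.$$
Integrate along the geodesic from $z$ to $x$. Since $y\geqslant1$ and $|R\ell-\ell|\lesssim1$, this proves (1).

Apply (1) from both ends of $[o,x]$ to its midpoint. For $d(o,x)\geqslant2\delta_0$ we get
\begin{equation}\label{ends}
|\ell(x)-\ell(o)|^2\lesssim y_o(x)+y_x(o).
\end{equation}
Compare two points of $B$ through a third point $o\in B$ which is $2\delta_0$-far from both, and integrate over all three points using (\ref{y}). This gives (2). For (3), combine (\ref{ends}) with (2) and integrate in $o$.
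\end{proof}

\begin{lemma}\label{slow}
For every $o\in B$ we have $\int_0^{t_0}\int_{B_4}(\osc\log y)^2\,d\mu\,\frac{dt}t\lesssim1$.
\end{lemma}

\begin{proof}
Write $y^t$ to show the dependence on $t$, and put $\bar y=R_{2t}y^t$. The resolvent identity gives $y^{2t}=(y^t+\bar y)/2$. Hence $\log y^{2t}-\frac12\log y^t-\frac12R_{2t}\log y^t$ equals, at a point $x$,
$$\log\frac{y^t+\bar y}{2\sqrt{y^t\bar y}}(x)+\frac12\int R_{2t}(x,z)\,\Phi\Big(\frac{y^t(z)}{\bar y(x)}\Big)d\mu(z),\qquad\Phi(s)=s-1-\log s.$$
Both $\log\frac{1+s}{2\sqrt s}$ and $\Phi(s)$ are $\gtrsim\min\{1,\log^2s\}$, and $R_{2t}\geqslant R_t/2$. So this expression is $\gtrsim(\osc\log y^t)^2$.

Integrate it against a Lipschitz cut-off $\zeta$ equal to $1$ on $B_4$ and supported in $B_5$. We have $\|R_{2t}\zeta-\zeta\|_{L^1}\lesssim\sqrt t$. Therefore the integral is $I(2t)-I(t)+O(\sqrt t\,|\log t|)$, where $I(t)=\int\zeta\log y^t$ is bounded by (\ref{y}). Integration with respect to $dt/t$ finishes the proof.
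\end{proof}

\subsection*{The estimate below the critical dimension}

The Assumption is used only to choose $\sigma\in(0,1/4]$ with
\begin{equation}\label{crit}
\Lambda:=(N-1)\sigma^2+(n-1)(\tfrac14-\sigma)<2-2\sigma.
\end{equation}
If $N<25$, take $\sigma=1/4$. If $n\leqslant9$, take $\sigma=\min\{1/4,1/N\}$. By (\ref{crit}) and concavity in $b$, there are $\beta>1$, $a\in(\frac12,1)$ and $c_1>0$, depending only on $N$, such that
\begin{equation}\label{pos}
1+(1-2\sigma)b-\Lambda b^2/a\geqslant c_1\qquad\text{for }0\leqslant b\leqslant\beta.
\end{equation}

\begin{lemma}\label{sharp}
For every $\lambda>0$ there is $\delta=\delta(\lambda,K_0,N)>0$ with the following property. If
$$t\leqslant\delta,\qquad\int_{B_4}e_t\leqslant\delta,\qquad\int_B\Big(\int_{B_4}\osc\log y_o\Big)d\mu(o)\leqslant\delta,$$
then $\int_B\exp(\beta\min\{\ell-\ell_B,\lambda\})\leqslant C$, where $C$ does not depend on $\lambda$.
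\end{lemma}

\begin{proof}
Let $b_0:\mathbb R\to[0,\beta]$ be smooth, equal to $\beta$ on $[0,\lambda]$ and supported in $[-1,\lambda+1]$. Put
$$b=b_0(\ell-\ell_B),\qquad w=\exp\int_{-\infty}^{\ell-\ell_B}b_0(s)\,ds.$$
Then $1\leqslant w\leqslant e^{\beta(\lambda+2)}$ and $\nabla w=bw\nabla\ell$. We will show, with $C$ independent of $\lambda$, that
\begin{equation}\label{goal}
\int_{B\setminus B(o,4\delta_0)}w\,y_o^{1-a}\leqslant C\int_Bw
\end{equation}
for every $o\in B_{1/2}$ with $\int_{B_4}\osc\log y_o\leqslant\sqrt\delta$. The remaining points $o$ have measure at most $\sqrt\delta$, and for them the left side is $\lesssim\sup w$. Integrating in $o$ and using Lemma \ref{rough}(3), we then get $\int_Bw|\ell-\ell_B|^{2-2a}\leqslant C\int_Bw$ for small $\delta$. So half of $\int_Bw$ comes from a set where $|\ell-\ell_B|\leqslant C$. On that set $w\leqslant C$, and the lemma follows.

To prove (\ref{goal}), use (\ref{y}) to fix $L=L(\lambda)\geqslant\sup w$ so large that $\int_{B\cap\{y>L/16\}}wy^{1-a}\leqslant1$. Define
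$$F(y)=(y^{-a/2}-L^{-a/2})_+^2.$$
On $[\frac12,\infty)$ the function $|F'|=-F'$ is convex, nonincreasing and Lipschitz, and
$$aF/y\leqslant|F'|\leqslant4F+16/L\qquad(y\geqslant1).$$
Let $\eta(r)=(3-r)_+e^{-Ar}$ for $r\geqslant4\delta_0$, and let $\eta$ vanish on $[0,3\delta_0]$ and be linear in between. The constant $A=A(K_0,N)$ is chosen at the end. Put
$$\varphi=w\,\eta(d_o)F(y),\qquad\psi=w\,\eta(d_o)|F'(y)|.$$
Both vanish outside $\Omega=\{y<L,\ 3\delta_0\leqslant d_o\leqslant3\}\subset B_4$. In Steps 1--3 the constants may depend on $\lambda$, and $o(1)$ denotes a quantity which tends to zero uniformly as $\delta\to0$, with $\lambda$ fixed.

\smallskip
\emph{Step 1: control of the errors.} Let $\Omega'=\{y\leqslant6L,\ 2\delta_0\leqslant d_o\leqslant4\}$ and $\varpi=R1_{\Omega'}$. Test $\Delta f\leqslant C_0\mu$ with $(6L+1-y)_+$ times a cut-off function of $d_o$ which equals $1$ on $[2\delta_0,4]$ and is supported in $[\delta_0,5]$. By (\ref{Ric}) and (\ref{U}),
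\begin{equation}\label{apriori}
\int_{\Omega'}(U+Y)\lesssim1,\qquad\int\varpi(\gamma+Y)\lesssim1.
\end{equation}
On $\Omega$ we have $P_s1_{\{y>6L\}}\leqslant e/6<1/2$ for $s\leqslant t$, by (\ref{y}). Hence $\varpi\gtrsim1$ on $\Omega$. By (\ref{kern}), also $S1_\Omega+P_t1_\Omega\lesssim\varpi$. The Cauchy-Schwarz inequality shows that
\begin{equation}\label{small}
|k|\lesssim\varpi\ \text{ and }\int|k|=o(1)\quad\Longrightarrow\quad\int|k|(\sqrt\gamma+\sqrt Y)=o(1).
\end{equation}

Let $g$ be one of $\psi$, $\varphi b$, $\varphi b^2y$. Each is a bounded Lipschitz function of $(\ell-\ell_B,\log y,d_o)$ and vanishes outside $\Omega$. By our hypotheses, $\iint R(x,z)|g(x)-g(z)|=o(1)$. The same holds with $P_{\tau t}$ in place of $R$ for each fixed $\tau\leqslant1$, and hence with $S$. By (\ref{TV}), the hypotheses of (\ref{small}) are therefore satisfied by the fields
\begin{equation}\label{fields}
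g-P_tg,\qquad\int g(x)T_x\,d\mu(x)-gG,\qquad\int g(x)V_x\,d\mu(x).
\end{equation}
For the last one we also use $|V|\leqslant e_t$.

\smallskip
\emph{Step 2: the Riccati term.} We claim that
\begin{equation}\label{step2}
\int\psi\,(U-Y/2)\geqslant\int(R\psi)\gamma-o(1).
\end{equation}
By (\ref{U}) it suffices to show that $\int(\psi-R\psi)_+Y=o(1)$. Fix a small $\tau>0$. Since $y\geqslant e^{-\tau}P_{\tau t}y$, Jensen's inequality gives $|F'(y)|\leqslant P_{\tau t}|F'(y)|+C\tau$. The function $w\eta(d_o)$ is $Ct^{-1/2}$-Lipschitz, so $\psi\leqslant P_{\tau t}\psi+C\sqrt\tau$. Thus
$$(\psi-R\psi)_+\leqslant(C\sqrt\tau+k)1_\Omega,\qquad k=\big(|P_{\tau t}\psi-R\psi|-\sqrt\tau\big)_+.$$
By Step 1, $\mu\{k>0\}=o(1)$, and by (b), $k^2+t|\nabla k|^2\leqslant C(\tau)$. Testing $(1-t\Delta)y\geqslant0$ with $k^2(L-y)_+$ gives
$$\int_{\{y<L\}}k^2Y\lesssim\int(k^2+t|\nabla k|^2)=o(1).$$
With (\ref{apriori}) we obtain $\int(\psi-R\psi)_+Y\leqslant C\sqrt\tau+o(1)$. As $\tau$ is arbitrary, (\ref{step2}) follows.

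\smallskip
\emph{Step 3: the derivative of the weight.} Lemma \ref{comm}, (\ref{small}) and (\ref{fields}) give
\begin{equation}\label{der}
-\int\varphi b\,\ip\ell h=\int\varphi b\,(G:H-\Delta h)+o(1).
\end{equation}
Write $\mathbf e=\nabla h$. We need three facts about this direction:
\begin{equation}\label{radial}
\begin{gathered}
\int_\Omega\big|1-|\mathbf e|^2\big|=o(1),\qquad\int\varphi b\,H(\mathbf e,\mathbf e)=o(1),\\
\int\varphi b^2y\,\big(G(\mathbf e,\mathbf e)-1\big)=o(1).
\end{gathered}
\end{equation}
The first holds because $|1-|\mathbf e|^2|\lesssim tU$. In the second we may replace $g=\varphi b$ by $P_tg$. Since $H(\mathbf e,\mathbf e)=-t\ip Uh$, we get from (b), (\ref{y}) and (\ref{U})
\begin{align*}
\Big|\int P_tg\,H(\mathbf e,\mathbf e)\Big|&=t\,\Big|\int U\big(P_tg\,\Delta h+\ip{P_tg}h\big)\Big|\\
&\lesssim\sqrt t\int U(P_tg+P_{2t}g)\lesssim\sqrt t\int gU=o(1).
\end{align*}
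For the third, apply Lemma \ref{comm} to $h^2/2$ and subtract $h(x)$ times the identity for $h$. The result is
\begin{align*}
|\mathbf e(x)|^2-\int T_x(\mathbf e,\mathbf e)={}&\int(h-h(x))\big(T_x:H+\sqrt t\,\langle V_x,\nabla\Delta h\rangle\big)\\
&+\sqrt t\int\big\langle V_x,\nabla|\mathbf e|^2+(\Delta h)\mathbf e\big\rangle.
\end{align*}
By (\ref{TV}) the right side is $O\big(\sqrt t\,S(\sqrt\gamma+\sqrt Y)(x)\big)$. Integrate against $\varphi b^2y$ and use (\ref{fields}). This proves (\ref{radial}).

Now put $Z=G-2\sigma\,\mathrm{Id}-(1-2\sigma)\,\mathbf e\otimes\mathbf e$ and $\Lambda'=\frac14|Z|^2+(N-n)\sigma^2$. Then
\begin{equation}\label{CS}
G:H-2\sigma\Delta h-(1-2\sigma)H(\mathbf e,\mathbf e)=Z:H-2\sigma(\Delta h-\tr H)\geqslant-2\sqrt{\Lambda'\gamma}.
\end{equation}
Expanding the square,
\begin{align*}
4\Lambda'={}&|G|^2-4\sigma\tr G+4N\sigma^2\\
&+(1-2\sigma)\big((1-2\sigma)|\mathbf e|^4+4\sigma|\mathbf e|^2-2G(\mathbf e,\mathbf e)\big).
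\end{align*}
By (\ref{trG}), the first line is at most $(1-4\sigma)n+4N\sigma^2+2e_t$. By (\ref{radial}), the second line may be replaced by $-(1-2\sigma)^2$ when integrated against $\varphi b^2y$. These constants add up to $4\Lambda$. Hence
$$\int\varphi b^2y\,\Lambda'\leqslant\Lambda\int\varphi b^2y+o(1).$$

Since $a\varphi/y\leqslant\psi$, we have $2\varphi b\sqrt{\Lambda'\gamma}\leqslant\psi\gamma+\varphi b^2y\Lambda'/a$. For fixed $\tau>0$ we use this on the set $\{\psi\leqslant R\psi+\tau\}$, over which $\int\psi\gamma\leqslant\int(R\psi)\gamma+C\tau$. Its complement has measure $o(1)$ and contributes $o(1)$ by (\ref{small}). Combining this with (\ref{step2})--(\ref{CS}) and letting $\tau\to0$, we obtain
\begin{equation}\label{step3}
\int\psi\Big(U-\frac Y2\Big)-\int\varphi b\,\ip\ell h\geqslant\int\varphi\Big((1-2\sigma)b\,(y-C_0)-\frac\Lambda ab^2y\Big)-o(1).
\end{equation}

\smallskip
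\emph{Step 4: conclusion.} From now on the constants are again independent of $\lambda$. We have $\int\varphi(y-C_0)=\int\ip\varphi h$. By (\ref{Ric}) and (\ref{apriori}), $\ip fh-1=-t\ip fy$ is $o(1)$ in $L^1(\Omega)$. Therefore
$$\int\varphi(y-C_0)=\int\varphi b\,\ip\ell h-\int\psi\Big(U-\frac Y2-C_1\Big)+\int wF\eta'(d_o)+o(1).$$
Here $\int\psi\leqslant4\int\varphi+C$. Also $\eta'\leqslant-A\eta$ except on $[3\delta_0,4\delta_0]$, and $B(o,4\delta_0)\subset B$. So (\ref{step3}) and (\ref{pos}) yield
$$\int\varphi\,(c_1y+A-C_2)\leqslant C(A)\int_Bw+o(1),$$
where $C_2$ depends only on $K_0,N$. Take $A=C_2$. On $B\setminus B(o,4\delta_0)$ we have $\varphi y\gtrsim wy^{1-a}$ wherever $y\leqslant L/16$. Since $\int_Bw\geqslant1$, the choice of $L$ now gives (\ref{goal}) for small $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Ainf}]
We return to the scale $\diam X=1$. By Lemma \ref{rough}(2), $\avg_B|\ell_t-(\ell_t)_B|^2\lesssim1$ for all $t$ and all balls $B$; for radii below $\sqrt{t/t_0}$ use (\ref{ell}) instead. Taking $t=\rho^2$ proves the first assertion.

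Let $\lambda$ be a large constant, let $J=J(\lambda)$ be much larger, and put
$$\ell^*=\frac1{\log J}\int_{\rho^2}^{J\rho^2}\ell_t\,\frac{dt}t.$$
The mean oscillation of $\ell^*$ is bounded \emph{independently of $J$}. Moreover $|\nabla\ell^*|\lesssim1/\rho$ and $|\ell^*-\log v|\leqslant C(J)$. We claim that if $B$ has radius in $[C(\lambda)\rho,2]$, then
\begin{equation}\label{entropy}
W\subset B,\quad\mu(W)\geqslant e^{-\lambda}\mu(B)\quad\Longrightarrow\quad\ell^*_W-\ell^*_B\leqslant\lambda/\beta+C,
\end{equation}
with $C$ independent of $\lambda$.

Call $t$ good if, after rescaling $B$, it satisfies the hypotheses of Lemma \ref{sharp} with $e^\lambda$ in place of $\lambda$. Write $g=\ell_t-(\ell_t)_B$. For good $t$, Jensen's inequality gives $\avg_W\min\{g,e^\lambda\}\leqslant\lambda/\beta+C$. Also $\avg_W(g-e^\lambda)_+\leqslant\avg_Bg^2\lesssim1$. For arbitrary $t$ we have $\avg_Wg\lesssim e^{\lambda/2}$. By Lemmas \ref{scales} and \ref{slow}, we can choose $J$ and then $C(\lambda)$ so that all but a fraction $e^{-\lambda/2}$ of $[\rho^2,J\rho^2]$, measured by $dt/t$, is good. This proves (\ref{entropy}).

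Fix $\beta_1\in(1,\beta)$. Let $\Sigma$ be the supremum over all cubes $Q$ of $\avg_Q\exp(\beta_1(\ell^*-\ell_Q^*))$, which is finite since $\ell^*$ is bounded. For cubes of size below $C(\lambda)\rho$, the average is bounded in terms of $\lambda$. In a larger cube $Q$, select the maximal subcubes $Q'$ with $\ell^*_{Q'}>\ell^*_Q+\lambda/\beta+C_3$. If $C_3$ is large, then (\ref{entropy}) for the enclosing ball shows that their union has measure at most $Ce^{-\lambda}\mu(Q)$. By maximality, $\ell^*_{Q'}\leqslant\ell^*_Q+\lambda/\beta+C$. The same bound holds for $\ell^*$ itself a.e. outside the selected cubes. Consequently
$$\Sigma\leqslant C'(\lambda)+Ce^{-(1-\beta_1/\beta)\lambda}\,\Sigma.$$
Fix $\lambda=\lambda(K_0,N)$ so that the last coefficient is at most $1/2$. Then $\Sigma\lesssim1$, and $J$ depends only on $K_0,N$. Every ball is covered by boundedly many cubes of comparable size, and the second assertion follows.
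\end{proof}

\section{Proof of Theorem \ref{T1}}

We treat $\Delta_\rho$ and $\Delta_\Gamma$ together. Let $0\leqslant\varepsilon\leqslant\rho/10$, and let $\kappa$ be a symmetric Borel kernel with $1_{\{d<\rho-2\varepsilon\}}\leqslant\kappa\leqslant1_{\{d<\rho+2\varepsilon\}}$. Put
$$\theta_\rho(x)=\frac1{\omega_n\rho^n}\int\kappa(x,z)\,d\mu(z),\qquad\nu=\theta_\rho\,\mu,$$
$$E_\rho(u)=\frac1{2\omega_n\rho^{n+2}}\iint\kappa(x,z)\,|u(x)-u(z)|^2.$$
Let $\lambda_k(\kappa)$ be the min-max values of $E_\rho$ on $L^2(\nu)$. For $\kappa=1_{\{d<\rho\}}$ they are $\lambda_k(X,\rho)$. For a graph, let $\kappa$ be the indicator of the union of the sets $V_i\times V_j$ with $d(x_i,x_j)<\rho$. The associated operator is $-\Delta_\Gamma$ on piecewise constant functions, and $\rho^{-2}\mathrm{Id}$ on their orthogonal complement. Thus $\lambda_k(\kappa)=\min\{\lambda_k(\Gamma),\rho^{-2}\}$. As $\lambda_k(\Gamma)\leqslant2\rho^{-2}$, it suffices to study $\lambda_k(\kappa)$.

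Let $\ell=\ell_{\rho^2}$. By doubling, $\theta_\rho\asymp\rho^{-n}e^\ell$. Proposition \ref{Ainf} and Jensen's inequality give
\begin{equation}\label{nu}
\nu(B)\asymp\rho^{-n}e^{\ell_B}\mu(B)\qquad\text{for all balls }B.
\end{equation}
In particular $\nu$ is doubling, with a uniform constant.

\begin{lemma}\label{PI}
For every Lipschitz function $u$,
\begin{equation}\label{Haj}
|u(x)-u(z)|\lesssim d(x,z)\big(\mathcal M\lip u(x)+\mathcal M\lip u(z)\big),
\end{equation}
where $\mathcal M$ is the maximal operator of $\nu$ over radii at most $6d(x,z)$. Consequently, for every ball $B$ of radius $r$,
$$\inf_c\int_B|u-c|^2\,d\nu\lesssim r^2\int_{13B}(\lip u)^2\,d\nu.$$
\end{lemma}

\begin{proof}
Let $B$ have radius $r\leqslant2$, and put $m_B=r\,\nu(3B)^{-1}\int_{3B}\lip u\,d\nu$. For all pairs $(o,x)\in B\times B$ outside a set of measure $2c_0\mu(B)^2$, we have $|\ell-\ell_B|\leqslant C$ on the whole geodesic $[o,x]$. If $\rho^2>t_0r^2$, this follows from (\ref{ell}). Otherwise rescale as in Section 3. Discard the pairs with $d(o,x)<2\delta_0$ and those with $y_o(x)+y_x(o)+|\ell(x)-\ell_B|>C$, and apply Lemma \ref{rough}(1) from both ends.

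By the segment inequality and (\ref{nu}), the integral of $|u(x)-u(o)|$ over the remaining pairs is $\lesssim\mu(B)^2m_B$. Choosing $o$ suitably, we find a number $c_B$ with
$$\mu\{x\in B:|u(x)-c_B|>Cm_B\}\leqslant3c_0\mu(B).$$
We require $c_0$ to be so small that $6c_0\mu(B)<\mu(B')$ for every ball $B'\subset B$ of radius $r/2$. Then $|c_B-c_{B'}|\lesssim m_B+m_{B'}$. Also $c_{B(x,r)}\to u(x)$ as $r\to0$. Summing over dyadic balls centered at $x$ and at $z$ gives (\ref{Haj}). The second assertion follows from the maximal theorem in $L^2(\nu)$.
\end{proof}

\begin{lemma}\label{smooth}
There is a linear map $I$ from $L^2(\mu)$ to the Lipschitz functions with
$$\int\big((\lip Iu)^2+\rho^{-2}|Iu-u|^2\big)\,d\nu\lesssim E_\rho(u).$$
\end{lemma}

\begin{proof}
Let $s=\rho/20$, and let $\{z_i\}$ be a maximal $s$-separated set. Take a $C/s$-Lipschitz partition of unity $\phi_i$ supported in the balls $B^i=B(z_i,2s)$, and put $Iu=\sum u_{B^i}\phi_i$. At a point $x$ the integrand is at most
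$$C\rho^{-2}\sum_{i:\,x\in B^i}|u_{B^i}-u(x)|^2\lesssim\rho^{-2}\avg_{B(x,4s)}|u-u(x)|^2.$$
Multiply by $\theta_\rho(x)\asymp\rho^{-n}\mu(B(x,4s))$ and integrate.
\end{proof}

For $k\geqslant1$, let $r_k$ be the largest $r$ such that $X$ contains $k+1$ points at mutual distances at least $r$.

\subsection*{Upper bound for $\lambda_k(\kappa)$}
We always have $\lambda_k(\kappa)\leqslant2\rho^{-2}$. If $r_k\geqslant10\rho$, take such points $z_0,\dots,z_k$ and the functions $(1-4d_{z_i}/r_k)_+$. They are orthogonal both in $L^2(\nu)$ and for $E_\rho$. Since $\nu$ is doubling, their Rayleigh quotients are $\lesssim r_k^{-2}$.

\subsection*{Lower bound for $\lambda_k(\kappa)$}
A maximal $2r_k$-separated set has at most $k$ points. The balls of radius $2r_k$ around them cover $X$, and their $13$-fold dilates have bounded overlap. Suppose that $Iu$ has zero $\nu$-mean on each of these balls; this defines a subspace of codimension at most $k$. Then Lemmas \ref{PI} and \ref{smooth} give $\int u^2\,d\nu\lesssim(r_k^2+\rho^2)E_\rho(u)$.

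\begin{proof}[Proof of Theorem \ref{T1}]
The two bounds show that $\lambda_k(\kappa)\asymp\min\{r_k^{-2},\rho^{-2}\}$. The same test functions and the same covering, with the Poincar\'e inequality for $\mu$, give $\lambda_k(X)\asymp r_k^{-2}$.
\end{proof}

\section{Proof of Theorems \ref{T2} and \ref{T3}}

We keep the notation of Section 4, and take limits along a sequence with $\rho+\varepsilon/\rho\to0$. By (\ref{theta}), $\theta_\rho\to\theta$ a.e. So the medians of $\theta_\rho$ are bounded, and by Proposition \ref{Ainf} so are the norms $\|\theta_\rho\|_{L^{\beta_1}(\mu)}$. Hence
\begin{equation}\label{L1}
\theta_\rho\to\theta\quad\text{in }L^1(\mu).
\end{equation}

Let $\mathcal D$ be the space of $u\in L^2(\theta\mu)$ such that $|u(x)-u(z)|\leqslant d(x,z)(g(x)+g(z))$ outside a null set, for some $g\in L^2(\theta\mu)$; see \cite{Haj}. On $\{g+|u|\leqslant L\}$, such a function agrees with a $2L$-Lipschitz function bounded by $L$. This defines $|\nabla u|\lesssim g$ a.e. and extends $E$ to $\mathcal D$. Letting $L\to\infty$ shows that Lipschitz functions are dense in $\mathcal D$ for the form norm.

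\begin{lemma}\label{gamma}
$(1)$ If $u$ is Lipschitz, then $\limsup E_\rho(u)\leqslant E(u)$.\\
$(2)$ Suppose that $E_\rho(u_\rho)+\int u_\rho^2\,d\nu$ is bounded. Then along a subsequence $\sqrt{\theta_\rho}\,u_\rho\to\sqrt\theta\,u$ in $L^2(\mu)$, where $u\in\mathcal D$ and $E(u)\leqslant\liminf E_\rho(u_\rho)$.
\end{lemma}

\begin{proof}
(1) Take a chart as in (d). At a.e. point $x$ of it, the chart has $\mu$-density one, and in coordinates $x$ is a Lebesgue point of $\theta$ and a point of differentiability of $u$. The average of $(\xi\cdot z)^2$ over the unit ball is $|\xi|^2/(n+2)$. So
$$\limsup\frac1{\omega_n\rho^{n+2}}\int\kappa(x,z)|u(z)-u(x)|^2\,d\mu(z)\leqslant(1+C\tau)\frac{\theta(x)(\lip u(x))^2}{n+2}.$$
The expression under the $\limsup$ is at most $C(u)\theta_\rho(x)$. Use (\ref{L1}) and Fatou's lemma, and let $\tau\to0$.

(2) Pass to a subsequence realizing the lower limit. Fix the Voronoi partition of a maximal $r$-separated set. By Lemmas \ref{PI} and \ref{smooth}, $u_\rho$ is within $O(r+\rho)$ in $L^2(\nu)$ of a function which is constant on the cells. The values of this function are bounded as $\rho\to0$, by (\ref{L1}). As $r$ is arbitrary, $\sqrt{\theta_\rho}\,u_\rho$ is precompact. We may assume that it converges to $\sqrt\theta\,u$, and that $u_\rho$ and $Iu_\rho$ tend to $u$ a.e.

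Let $g_\rho$ be the $\nu$-maximal function of $\lip Iu_\rho$. It is bounded in $L^2(\nu)$. By Egorov's theorem, $X$ is exhausted up to a null set by compact sets on which $\theta$ and $1/\theta$ are bounded and $\theta_\rho\to\theta$ uniformly. Along a subsequence, $g_\rho$ converges weakly in $L^2$ on each of these sets to some $g\in L^2(\theta\mu)$. By Mazur's lemma (\ref{Haj}) passes to the limit, so $u\in\mathcal D$.

Let $A$ be the intersection of one of these sets with a chart, regarded as a subset of $\mathbb R^n$. Let $O$ be the Euclidean ball of radius $(1+\tau)^{-2}$. For a function $k$ and $(x,z)\in A\times O$, put $D_\rho k(x,z)=(k(x+\rho z)-k(x))/\rho$ if $x+\rho z\in A$, and $0$ otherwise. The second case occurs on a set whose measure tends to zero. Both $D_\rho u_\rho$ and $D_\rho Iu_\rho$ are bounded in $L^2(A\times O)$. We claim that
\begin{equation}\label{weak}
D_\rho u_\rho\rightharpoonup Du(x)\cdot z,
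\end{equation}
where $Du$ is the approximate differential.

The functions $k_\rho=1_A(u_\rho-Iu_\rho)/\rho$ are bounded in $L^2(\mathbb R^n)$, so $k_\rho(x+\rho z)-k_\rho(x)\rightharpoonup0$. Hence we may replace $u_\rho$ by $Iu_\rho$. We now use Lipschitz truncation, as in \cite{AF}. Outside a set of measure $O(L^{-2})$, the function $Iu_\rho$ agrees on $A$ with a $CL$-Lipschitz function $F_\rho$ on $\mathbb R^n$ bounded by $L$. A subsequence of $F_\rho$ converges locally uniformly to some $F$, and then $D_\rho F_\rho\rightharpoonup DF\cdot z$. By Fatou's lemma, $F=u$ on $A$ outside a set of measure $O(L^{-2})$. Therefore both $D_\rho Iu_\rho-D_\rho F_\rho$ and $Du-DF$ are $O(1/L)$ in $L^1$. Letting $L\to\infty$ identifies every weak limit and proves (\ref{weak}).

For small $\rho$, the pairs in $A\times A$ contribute to $E_\rho(u_\rho)$ at least
$$\frac{1-C\tau}{2\omega_n}\int_{A\times O}\theta(x)\,\theta(x+\rho z)\,|D_\rho u_\rho|^2\,dx\,dz.$$
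The weight is bounded and converges in measure to $\theta(x)^2$. By (\ref{weak}), the lower limit is at least $\frac{1-C\tau}{2(n+2)}\int_A|\nabla u|^2\theta\,d\mu$. Here we use that, since $\mu$ is doubling, the slope of a Lipschitz function at a density point of $A$ can be computed within $A$. Sum over disjoint sets $A$ and let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Given a sequence bounded in the form norm of $\mathcal D$, approximate its terms by Lipschitz functions, and for each term choose $\rho$ small according to Lemma \ref{gamma}(1) and (\ref{L1}). Lemma \ref{gamma}(2) then shows that $\mathcal D\subset L^2(\theta\mu)$ is compact and that $E$ is lower semicontinuous. Thus $(E,\mathcal D)$ is the closure of the form on Lipschitz functions, and its spectrum is discrete.

Applying Lemma \ref{gamma}(1) on $(k+1)$-dimensional spaces of Lipschitz functions gives $\limsup\lambda_k(\kappa)\leqslant\lambda_k(E)$. In particular $\lambda_0(\kappa),\dots,\lambda_k(\kappa)$ eventually lie below the essential spectrum $\{\rho^{-2}\}$, so they are eigenvalues. Apply Lemma \ref{gamma}(2) to corresponding orthonormal eigenfunctions and to their linear combinations. The limits $u_0,\dots,u_k$ are orthonormal in $L^2(\theta\mu)$. On the span of $u_0,\dots,u_j$ the Rayleigh quotient of $E$ is at most the limit of $\lambda_j(\kappa)$ along the subsequence. By the min-max principle $\lambda_j(\kappa)\to\lambda_j(E)$, and by induction on $j$ each $u_j$ is an eigenfunction with eigenvalue $\lambda_j(E)$.
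\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We use doubly warped products, a standard source of examples \cite{W,CC}. On $(0,\pi)\times S^l\times S^m$ consider
$$ds^2+h^2g_{S^l}+f^2g_{S^m},\qquad h=H(r),\quad f=\tau F(r),\quad r=\sin s,$$
where $\tau>0$ is small. The Ricci eigenvalues in the three factors are
\begin{gather*}
\mathrm{Ric}_s=-\cos^2s\,\Big(l\frac{H''}H+m\frac{F''}F\Big)+r\Big(l\frac{H'}H+m\frac{F'}F\Big),\\
\mathrm{Ric}_h=-\frac{h''}h+(l-1)\frac{1-h'^2}{h^2}-m\frac{h'f'}{hf},\\
\mathrm{Ric}_f=-\frac{f''}f+(m-1)\frac{1-f'^2}{f^2}-l\frac{h'f'}{hf}.
\end{gather*}
If the metric extends smoothly to $S^{l+1}\times S^m$, then $\mathrm{Ric}_f>0$ for small $\tau$. As $\tau\to0$, the manifolds collapse to the base $ds^2+h^2g_{S^l}$ with measure proportional to $F^m\,d\mathrm{vol}$. For fixed $\rho$, the Rayleigh quotient of a Lipschitz function $u(s)$ for $-\Delta_\rho$ converges to the one on the base. As $\rho\to0$, the latter tends to
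\begin{equation}\label{RQ}
\frac1{2(l+3)}\,\frac{\int u'^2W\,ds}{\int u^2W\,ds},\qquad W=H^lF^{2m}.
\end{equation}
This is a local computation. It remains valid if the base is singular at $s=0,\pi$, provided that $u$ is supported away from these points.

(1) Take $l=14$, $m=10$ and
$$H=r\,(1+r^2/\delta^2)^{-5/12},\qquad F=(1+r^2/\delta^2)^{-1/12}.$$
The metric is smooth on $S^{15}\times S^{10}$, and its diameter lies in $[\pi,4]$ for small $\delta,\tau$. One computes
$$14\frac{H''}H+10\frac{F''}F=-\frac{110\,\delta^2}{3(\delta^2+r^2)^2},\qquad r\Big(14\frac{H'}H+10\frac{F'}F\Big)\geqslant\frac23.$$
Also $H''\leqslant0$, $0<H'\leqslant1$ and $F'\leqslant0$. Hence the Ricci curvature is nonnegative. Moreover $W=r^{14}(1+r^2/\delta^2)^{-15/2}$ is at most $\delta^{15}/r$, and is comparable to it for $r\geqslant\delta$. For $u=\cos s$ the quotient (\ref{RQ}) is therefore $O(1/|\log\delta|)$. By symmetry $u$ is orthogonal to the constants. Choosing $\delta$, then $\rho$, then $\tau$ small proves (1) for $N=25$. For $N>25$, multiply by a flat torus of diameter $\tau$.

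(2) Take $l=n-1\geqslant9$. We prescribe $a=rH'/H$ and $b=rF'/F$ as smooth functions of $x=-\log r\geqslant0$. Then
$$r^2\Big(l\frac{H''}H+m\frac{F''}F\Big)=l(a^2-a)+m(b^2-b)-\frac d{dx}(la+mb).$$
So $\mathrm{Ric}_s\geqslant0$ if $(a,b)$ moves slowly enough in a compact part of the open ellipse $\mathcal E=\{l(a^2-a)+m(b^2-b)<0\}$, on which $la+mb>0$. Since $l>8$, we can fix $c\in(\frac l8+\frac12,\frac{3l}{16})$. Then $q=2c-l/4>1$. Fix $A$ with $(q-1)(A-1)>2$. For large $m$ the points
$$P=(\tfrac14,-\tfrac cm),\qquad Q=(A,\tfrac12),\qquad O=(\tfrac12,0)$$
all lie in $\mathcal E$.

The $j$-th cycle starts at $x=x_j$, with $x_1=0$. In it, $(a,b)$ rests at $Q$ for time $T_j$, moves to $P$, rests there for time $(A-1)T_j$, and moves back to $Q$. The moves are slow, follow the segment, and are the same in all cycles. We take all $T_j$ large, with $T_j/(1+x_j)\to\infty$. The function $\log(H/r)$ decreases by $(A-1)T_j$ at $Q$, and increases by three quarters of this amount at $P$. Thus $H\leqslant CH(1)r$. If $H(1)$ is small, the middle term of $\mathrm{Ric}_h$ dominates the other two, which are $O(r^{-2})$.

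To obtain closed manifolds, stop after $j$ cycles and move slowly to $O$. Rest there until $H/r$ is nearly $1$. Then increase $a$ to $1$ with $b=0$, timing this so that $H=r$ near $r=0$. From the arrival at $O$ onwards, $F$ is constant and $H$ is concave with $0<H'\leqslant1$. With $\tau=\tau_j$ small, we get smooth metrics of nonnegative Ricci curvature on $S^n\times S^m$. The modified caps have diameter and relative volume tending to zero, since $H\leqslant r$ and $H^lF^m$ is increasing. So these manifolds converge to the completion $X$ of the unmodified base, which has essential dimension $n$.

Let $[r_j'',r_j']$ be the $j$-th interval of rest at $P$. There $W$ is proportional to $r^{-q}$, while at $Q$ it is proportional to $r^{lA+m}$. On the half $s<\pi/2$, let $u_j$ be the piecewise linear function of $r$ which equals $1$ on $[2r'_{j+1},r'_j/4]$ and vanishes outside $[r'_{j+1},r'_j/2]$. Extend it by zero. The supports are disjoint, and
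$$\int u_j^2W\gtrsim r_j''W(r_j''),\qquad\int u_j'^2W\lesssim\frac{W(r_j')}{r_j'}+\frac{W(r'_{j+1})}{r'_{j+1}}.$$
Hence the quotient (\ref{RQ}) of $u_j$ is at most a constant times
$$e^{2x_j-((q-1)(A-1)-2)T_j}+e^{2x_{j+1}-(lA+m-1)T_{j+1}},$$
which tends to zero. For small $\rho$, the functions $u_j,\dots,u_{j+k}$ are orthogonal for both the norm and the energy. Letting first $\rho\to0$ and then $j\to\infty$ gives $\lambda_k(X,\rho)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF} E.~Acerbi, N.~Fusco, \emph{Semicontinuity problems in the calculus of variations}, Arch. Rational Mech. Anal. \textbf{86} (1984).

\bibitem{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e, \emph{Metric measure spaces with Riemannian Ricci curvature bounded from below}, Duke Math. J. \textbf{163} (2014).

\bibitem{AH} L.~Ambrosio, S.~Honda, \emph{New stability results for sequences of metric measure spaces with uniform Ricci bounds from below}, in Measure Theory in Non-Smooth Spaces, De Gruyter, 2017.

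\bibitem{AHPT} L.~Ambrosio, S.~Honda, J.~Portegies, D.~Tewodrose, \emph{Embedding of $\RCD^*(K,N)$ spaces in $L^2$ via eigenfunctions}, J. Funct. Anal. \textbf{280} (2021).

\bibitem{AHT} L.~Ambrosio, S.~Honda, D.~Tewodrose, \emph{Short-time behavior of the heat kernel and Weyl's law on $\RCD^*(K,N)$ spaces}, Ann. Global Anal. Geom. \textbf{53} (2018).

\bibitem{AT} L.~Ambrosio, D.~Trevisan, \emph{Well-posedness of Lagrangian flows and continuity equations in metric measure spaces}, Anal. PDE \textbf{7} (2014).

\bibitem{BGHZ} C.~Brena, N.~Gigli, S.~Honda, X.~Zhu, \emph{Weakly non-collapsed RCD spaces are strongly non-collapsed}, J. Reine Angew. Math. \textbf{794} (2023).

\bibitem{BS} E.~Bru\`e, D.~Semola, \emph{Constancy of the dimension for $\RCD(K,N)$ spaces via regularity of Lagrangian flows}, Comm. Pure Appl. Math. \textbf{73} (2020).

\bibitem{BuS} L.~Bungert, D.~Slep\v{c}ev, \emph{Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions}, arXiv:2509.24458.

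\bibitem{BIK} D.~Burago, S.~Ivanov, Y.~Kurylev, \emph{A graph discretization of the Laplace-Beltrami operator}, J. Spectr. Theory \textbf{4} (2014).

\bibitem{BIK2} D.~Burago, S.~Ivanov, Y.~Kurylev, \emph{Spectral stability of metric-measure Laplacians}, Israel J. Math. \textbf{232} (2019).

\bibitem{CM} F.~Cavalletti, A.~Mondino, \emph{New formulas for the Laplacian of distance functions and applications}, Anal. PDE \textbf{13} (2020).

\bibitem{Ch} J.~Cheeger, \emph{Differentiability of Lipschitz functions on metric measure spaces}, Geom. Funct. Anal. \textbf{9} (1999).

\bibitem{CC} J.~Cheeger, T.~Colding, \emph{On the structure of spaces with Ricci curvature bounded below. I}, J. Differential Geom. \textbf{46} (1997).

\bibitem{Chr} M.~Christ, \emph{A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral}, Colloq. Math. \textbf{60/61} (1990).

\bibitem{CN} T.~Colding, A.~Naber, \emph{Sharp H\"older continuity of tangent cones for spaces with a lower Ricci curvature bound and applications}, Ann. of Math. \textbf{176} (2012).

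\bibitem{De} Q.~Deng, \emph{H\"older continuity of tangent cones in $\RCD(K,N)$ spaces and applications to non-branching}, Geom. Topol. \textbf{29} (2025).

\bibitem{DT} M.~Dias, D.~Tewodrose, \emph{Spectral properties of symmetrized AMV operators}, arXiv:2411.10202.

\bibitem{Di} V.~Divol, \emph{Spectral stability of empirical metric-measure Laplacians}, arXiv:2608.23150.

\bibitem{TGHS} N.~Garc\'ia Trillos, M.~Gerlach, M.~Hein, D.~Slep\v{c}ev, \emph{Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace-Beltrami operator}, Found. Comput. Math. \textbf{20} (2020).

\bibitem{G1} N.~Gigli, \emph{On the differential structure of metric measure spaces and applications}, Mem. Amer. Math. Soc. \textbf{236} (2015).

\bibitem{G2} N.~Gigli, \emph{Nonsmooth differential geometry}, Mem. Amer. Math. Soc. \textbf{251} (2018).

\bibitem{GMS} N.~Gigli, A.~Mondino, G.~Savar\'e, \emph{Convergence of pointed non-compact metric measure spaces and stability of Ricci curvature bounds and heat flows}, Proc. Lond. Math. Soc. \textbf{111} (2015).

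\bibitem{Haj} P.~Haj\l asz, \emph{Sobolev spaces on an arbitrary metric space}, Potential Anal. \textbf{5} (1996).

\bibitem{Han} B.-X.~Han, \emph{Ricci tensor on $\RCD^*(K,N)$ spaces}, J. Geom. Anal. \textbf{28} (2018).

\bibitem{In} M.~Inagaki, \emph{Spectral convergence of graph Laplacians with Ricci curvature bounds and in non-collapsed Ricci limit spaces}, preprint, 2025.

\bibitem{JLZ} R.~Jiang, H.~Li, H.~Zhang, \emph{Heat kernel bounds on metric measure spaces and some applications}, Potential Anal. \textbf{44} (2016).

\bibitem{LM} G.~Lebeau, L.~Michel, \emph{Semi-classical analysis of a random walk on a manifold}, Ann. Probab. \textbf{38} (2010).

\bibitem{Lu} J.~Lu, \emph{Graph approximations to the Laplacian spectra}, arXiv preprint, 2019.

\bibitem{MN} A.~Mondino, A.~Naber, \emph{Structure theory of metric measure spaces with lower Ricci curvature bounds}, J. Eur. Math. Soc. \textbf{21} (2019).

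\bibitem{vR} M.-K.~von Renesse, \emph{On local Poincar\'e via transportation}, Math. Z. \textbf{259} (2008).

\bibitem{W} G.~Wei, \emph{Examples of complete manifolds of positive Ricci curvature with nilpotent isometry groups}, Bull. Amer. Math. Soc. \textbf{19} (1988).

\end{thebibliography}
\end{document}
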